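# From Stationarity to Equilibrium: Global Implementation by Endogenous Scaling in Nash–Kantian Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kantian player chooses the common scale on which proportional deviations are measured and then faces Nash opponents. Sloev and Lianos (2026a) determined which outcomes satisfy the resulting first-order conditions when there is one opponent. For any number of opponents and one-sided externalities, we give necessary and sufficient conditions for an interior profile to be a global equilibrium under some smooth scale. If the opponents respond identically, extreme common actions pay less than the target, and two nondegeneracy conditions hold, the scale can also eliminate every other interior equilibrium, including local ones. In symmetric games satisfying these conditions, the Sloev–Lianos dichotomy therefore holds in a unique interior global equilibrium: the Kantian approaches the Nash payoff under strategic substitutes and earns the Stackelberg payoff under strategic complements. In asymmetric games both conclusions can fail. We give a linear Bertrand duopoly in which the Stackelberg outcome is stationary under a suitable scale, yet every global equilibrium under every common scale pays the Kantian less than the Nash payoff.

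## 1. Introduction

A multiplicative Kantian optimizer is content with a profile when no common rescaling of all actions would raise her payoff (Roemer, 2010, 2019). Which profiles pass this test depends on how actions are measured (Sher, 2020; Roemer, 2020). Sloev and Lianos (2026a) make the measurement a strategic choice: the Kantian announces an increasing scale and then plays against a Nash optimizer. Their main result is a dichotomy. With strategic substitutes, her payoff can be brought arbitrarily close to the Nash level from below. With strategic complements, she can reach the Stackelberg outcome, provided the two Stackelberg actions differ.

That result concerns stationary outcomes, at which the Kantian's first-order condition holds. Second-order conditions are checked in two linear examples. The Kantian test, however, ranges over all rescalings, large ones included. Sloev and Lianos define the corresponding global equilibrium but do not determine when it exists. Nor do they ask whether the chosen scale admits other equilibria. The value of announcing a scale depends on both questions.

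We answer the first question completely for interior profiles, with any number of Nash players and one-sided externalities (Theorem 1). Call an action more *generous* if the Kantian benefits when an opponent moves toward it. Higher prices and lower outputs are examples. Under a common scale, a collective deviation moves all players in the same direction and preserves their order of generosity. The Kantian must therefore prefer the target to the least favorable deviations that have these two properties. We show that this requirement, a sign condition at the target, and a condition on extreme actions are together necessary and sufficient.

We answer the second question when the opponents respond identically, as they do in two-player games and in symmetric games (Theorem 2). If extreme common actions pay less than the target and two nondegeneracy conditions hold, an implementable target can be made the only interior equilibrium. Every other interior stationary outcome then becomes a strict local minimum of the Kantian objective.

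These theorems show when the dichotomy survives (Propositions 1 and 2). Under the conditions just stated, it holds globally and uniquely in symmetric games with any number of players. If the Kantian is the least generous player at the target, there is an additional obstacle: the target must pay her more than every profile in which all players act alike. This *diagonal barrier* overturns both halves of the dichotomy in linear asymmetric duopolies (Examples 1 and 2). It disappears when scales may be player-specific (Proposition 3).

The model, the two-player sign condition, and the Nash upper bound under substitutes are due to Sloev and Lianos (2026a), the closest earlier work. Sloev and Lianos (2026b) support efficient profiles among Kantians by player-specific shifts of the origin. There, global optimality follows from joint concavity of payoffs. Sloev and Lianos (2026c) derive the transformed first-order condition for many players and note its invariance at symmetric profiles. Long (2016) and Grafton, Kompas and Long (2017) study Kantian and Nash agents together, without a choice of scale. The first-stage commitment has the same purpose as delegation in Vickers (1985) and Fershtman and Judd (1987). On the technical side, building a scale interval by interval is in the spirit of the classical treatment of Abel's equation (Kuczma, Choczewski and Ger, 1990). One step in the proof of Theorem 2 is a standard transversality argument.

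## 2. Model

Player 0 is Kantian. Players $1,\dots,n$, her *rivals*, are Nash optimizers. Actions lie in $[0,\infty)$, and each payoff $u_i$ is $C^2$ on $(0,\infty)^{n+1}$. We write $u=u_0$, list the Kantian's action first, and let $\mathbf 1=(1,\dots,1)\in\mathbb R^n$. All profiles are interior unless stated otherwise.

(A1) Own concavity. $\partial_i^2u_i<0$ for every $i$.

(A2) One-sided externalities. There is $\sigma\in\{-1,1\}$ such that $\sigma\,\partial_ju>0$ for all $j\ge1$.

(A3) Monotone response. The profiles at which all rivals best respond form a curve $X(z)=(z,R_1(z),\dots,R_n(z))$, $z\in Y$, where $Y$ is an open interval and each $R_j$ is $C^1$. Either all $R_j'<0$ on $Y$ (*substitutes*) or all $R_j'>0$ on $Y$ (*complements*).

(A4) Single crossing. For some $z^N\in Y$, the function $B(z)=\partial_0u(X(z))$ has the sign of $z^N-z$. Thus $x^N=X(z^N)$ is the unique interior Nash equilibrium.

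(A5) Leader's optimum. Under complements, $\pi(z)=u(X(z))$ attains its maximum on $Y$ at some $z^{St}$.

Put $x^{St}=X(z^{St})$, $u^N=u(x^N)$ and $u^{St}=u(x^{St})$. For $n=1$ this is the setting of Sloev and Lianos (2026a), with their interval $Y$ taken to cover the whole interior reaction curve. We need the whole curve in order to speak about all equilibria. Theorem 1 uses only (A2).

The rivals *respond identically* if $R_1=\dots=R_n$. We then write $R$ for the common function. The game is *symmetric* if it is invariant under all permutations of the players.

## 3. Endogenous Scaling and Kantian Paths

### 3.1. Scales and equilibrium concepts

A *scale* is an increasing bijection $f$ of $[0,\infty)$ that is $C^\infty$ with $f'>0$ on $(0,\infty)$. Surjectivity says that the scale leaves the feasible actions unchanged. Our necessity arguments use only one derivative of $f$.

The Kantian first announces $f$. At a profile $x$ with $x_j=f(y_j)$, she then evaluates
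$$a\longmapsto u\big(f(ay_0),\dots,f(ay_n)\big),\qquad a>0. \tag{3.1}$$
Suppose that all rivals best respond at $x$.

1. The profile is *stationary* if $a=1$ is a critical point of (3.1).
2. It is a *global equilibrium* if $a=1$ maximizes (3.1). The equilibrium is *strict* if $a=1$ is the only maximizer and the second derivative there is negative.
3. It is *implementable* if it is a global equilibrium under some scale.
4. It is *uniquely implementable* if, under some scale, it is a strict global equilibrium and $a=1$ is a strict local minimizer of (3.1) at every other stationary profile.

Let $V$ be the supremum of $u$ over implementable profiles, with $\sup\emptyset=-\infty$.

### 3.2. Generosity coordinates

From now on, except in the examples, we replace each action $x_j$ by its *generosity* $\sigma\ln x_j$ and keep the same symbols. Actions then range over $\mathbb R$, and $\partial_ju>0$ for all $j\ge1$. Assumptions (A3)–(A5) keep their form. Concavity in the original units has two consequences that we shall use:

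- If $\partial_0u(x)\le0$, then $u$ strictly decreases as the Kantian's action rises from $x_0$.
- If $\partial_0u(x)=0$, then $x_0$ is her best reply and $\partial_0^2u(x)<0$.

The formula $F(t)=\sigma\ln f(e^{\sigma t})$ identifies scales with increasing $C^\infty$ diffeomorphisms $F$ of $\mathbb R$. If $x_j=F(\tau_j)$, the deviations in (3.1) trace the *Kantian path*
$$P(t)=\big(F(t+\tau_0),\dots,F(t+\tau_n)\big),\qquad t\in\mathbb R. \tag{3.2}$$
Stationarity reads
$$\sum_{j=0}^nF'(\tau_j)\,\partial_ju(x)=0. \tag{3.3}$$
This forces $\partial_0u(x)<0$. Hence every stationary profile is $X(z)$ for some $z$ in
$$D=\{z\in Y:z>z^N\}.$$

Let $d(z)=u(z,z\mathbf 1)$ be the payoff on the diagonal, and define
$$u^D=\sup_z d(z),\qquad u^\infty=\limsup_{|z|\to\infty}d(z),\qquad u^E=\sup_{w\in\mathbb R}\ \limsup_{z\to+\infty}u(z,w\mathbf 1).$$
Then $u^E\le u^\infty\le u^D$. The number $u^D$ is the value of Roemer's (2019) simple Kantian problem, in which everybody takes the same action.

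## 4. Results: Global and Unique Implementation

We first record two facts that will be needed to apply the general theorems.

**Lemma 1 (Security level and generosity).** *Assume (A1)–(A4).*

*(a) $\sup_z\inf_wu(z,w\mathbf 1)<u^N$.*

*(b) In a symmetric game the rivals respond identically, $R(z^N)=z^N$, and $R(z)<z$ for all $z\in D$.*

*Proof.* (a) Let $v=x^N_{-0}-\varepsilon\mathbf 1$. For small $\varepsilon>0$, the implicit function theorem gives the Kantian a best reply $z'$ to $v$. For every $z$,
$$\inf_wu(z,w\mathbf 1)\le u(z',v)<u(z',x^N_{-0})\le u^N.$$

(b) The first two claims follow from symmetry and the uniqueness in (A3) and (A4). A fixed point of $R$ gives a Nash equilibrium, so $R(z)-z$ has a constant nonzero sign on $D$. Under substitutes this sign is negative.

Under complements, put $a=\partial_0^2u(x^N)<0$ and $b=\partial_0\partial_1u(x^N)$. By symmetry, a rival's first-order condition is $\partial_0u(R(z),z,R(z),\dots,R(z))=0$. Differentiation at $z^N$ gives $(a+(n-1)b)R'+b=0$, so $b>0$. Subtracting the same first-order condition from $B(z)$ and applying the mean value theorem gives
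$$B(z)=(z-R(z))(a-b+o(1))\quad\text{as }z\downarrow z^N.$$
Since $B<0$ on $D$, the sign of $R(z)-z$ is again negative. ■

### 4.1. The implementable profiles

Fix a profile $x$ and put $u^*=u(x)$. Let
$$L=\{j:x_j<x_0\},\qquad H=\{j:x_j>x_0\}.$$
Write $U(z;a,b)$ for the Kantian's payoff when the players in $L$ choose $a$, those in $H$ choose $b$, and all others, herself included, choose $z$. For $z\ne x_0$, define the *floor* $\underline w(z)$ of the rivals' actions by the following table.

| $\underline w_j(z)$ | $j\in L$ | $x_j=x_0$ | $j\in H$ |
|---|---|---|---|
| $z>x_0$ | $x_j$ | $z$ | $\max\{x_j,z\}$ |
| $z<x_0$ | $-\infty$ | $z$ | $z$ |

Payoffs at $-\infty$ are understood as monotone limits. A *grid* is a strictly increasing sequence $(z_i)_{i\in\mathbb Z}$ that is unbounded in both directions. Its *cells* are the intervals $[z_i,z_{i+1}]$.

**Theorem 1 (Global implementability).** *Assume (A2), and let all rivals best respond at $x$. If all coordinates of $x$ are equal, then $x$ is implementable if and only if $x_0$ maximizes $d$. Otherwise, $x$ is implementable if and only if:*

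*(G1) $\sum_{j\notin L\cup H}\partial_ju(x)<0$, where the sum includes $j=0$;*

*(G2) $u(z,\underline w(z))<u^*$ for every $z\ne x_0$;*

*(G3) there are a grid and an integer $k\ge0$ such that $U(z;z_{i-k},z_{i+2})<u^*$ for all $z\in[z_i,z_{i+1}]$ and all sufficiently large $|i|$.*

*When (G1)–(G3) hold, some scale makes $x$ a strict global equilibrium.*

Condition (G3) concerns extreme actions only. Corollary 1 gives simpler forms of it.

*Proof.* If all coordinates are equal, the path (3.2) is the diagonal under every scale, which gives the first claim. Assume now that $L\cup H\ne\emptyset$. We normalize $\tau_0=0$ throughout.

*Necessity.* Condition (G1) follows from (3.3). Along the path, each rival moves in the same direction as the Kantian and stays on the same side of her. So when her action is $z\ne x_0$, every rival in $L\cup H$ is strictly above his floor. This gives (G2).

For (G3), choose $\theta>0$ with $2\theta<\tau_j$ for all $j\in H$, and $k$ with $k\theta>|\tau_j|$ for all $j\in L$. Put $z_i=F(i\theta)$. For $t\in[i\theta,(i+1)\theta]$, the players in $H$ are above $z_{i+2}$ and those in $L$ are above $z_{i-k}$. Hence $U(F(t);z_{i-k},z_{i+2})<u(P(t))\le u^*$.

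*Sufficiency.* Players with equal actions move together on every path, so we merge their coordinates. After relabeling,
$$x_{-l}<\dots<x_0<\dots<x_m,\qquad l+m\ge1,$$
with $\partial_0u(x)<0$, and $\partial_ju>0$ everywhere for $j\neq0$. We first build a continuous nondecreasing $F$ whose pauses keep the rivals near their floors, and then smooth it.

*Step 1: the grid.* Choose $\delta\in(0,1)$ so that the intervals $[x_j-\delta,x_j+\delta]$ are disjoint and $\partial_0u<0$ on their product. Moving finitely many grid points does not affect (G3), so assume that no $x_j$ is a grid point. Choose $Z>1+\max_j|x_j|$ so large that the inequality in (G3) holds on every cell meeting $\{|z|\ge Z\}$, and $z_{i-k}>x_0$ for every cell $[z_i,z_{i+1}]$ meeting $[Z,\infty)$.

We have $U(z;-\infty,z)<u^*$ for $z<x_0$ by (G2), and for $z=x_0$ by (A2). By (G2) and compactness there are $\varepsilon\in(0,\delta)$ and $M$ such that
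$$u(z,\underline w(z)+\varepsilon\mathbf 1)<u^*\ \text{ on }[x_0+\delta,Z],\qquad U(z;-M,z+\varepsilon)<u^*\ \text{ on }[-Z,x_0]. \tag{4.1}$$

Insert finitely many grid points, none equal to an $x_j$, so that $z_{i+2}-z_i<\varepsilon$ for each cell meeting $[-Z,Z]$. Increase $k$ by at least the number of inserted points, and by enough that $z_{i-k}\le-M$ for these cells. For a given $z$, these changes can only lower $z_{i-k}$ and $z_{i+2}$. Therefore, for $z\in[z_i,z_{i+1}]$,
$$U(z;z_{i-k},z_{i+2})<u^*\quad\text{if }z\le x_0, \tag{4.2}$$
$$U(z;\max\{x_0,z_{i-k}\},z_{i+2})<u^*\quad\text{if }z\ge Z. \tag{4.3}$$

*Step 2: the path near $x$.* Put
$$c=-\frac{\sum_{j\ne0}\partial_ju(x)}{\partial_0u(x)}>0,\qquad \gamma_0(t)=x_0+ct+\kappa t^2,\qquad \gamma_j(t)=x_j+t\quad(j\ne0). \tag{4.4}$$
Then $(u\circ\gamma)'(0)=0$. The second derivative at $0$ is a constant plus $2\kappa\,\partial_0u(x)$, which is negative for every sufficiently large $\kappa$. Fix such a $\kappa$.

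For $\eta>0$ let $q=\gamma(-\eta)$ and $p=\gamma(\eta)$. Take $\eta$ so small that $\gamma_0'>0$ on $[-\eta,\eta]$, that $u(\gamma(t))<u^*$ for $0<|t|\le\eta$, and that each $[q_j,p_j]$ lies in the interior of the cell containing $x_j$. In particular, $p_j<x_j+\varepsilon$.

*Step 3: the timetable.* We describe $F$ as a point moving along $\mathbb R$ from left to right, and let $\tau_j$ be the time at which it passes $x_j$. It crosses $[q_j,p_j]$ according to $F(\tau_j+t)=\gamma_j(t)$, $|t|\le\eta$. The grid cuts the rest of the line into *segments*, each of which is crossed at constant speed. Starting from $\tau_0=0$, assign times in the following order.

1. For $j=0,\dots,m$ in turn, pause at $p_j$ for time $\tau_j$. Then give time $\max\{1,\tau_j\}$ to each segment between $p_j$ and $q_{j+1}$, where $q_{m+1}=+\infty$. For $j<m$ this determines $\tau_{j+1}$. Let $\theta=\max\{1,\tau_m\}$, and let $T$ be the time at which $F=Z$.
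2. Give time $\theta$ to each segment below $q_0$. Pause for time $T$ at each $p_j$ with $j<0$.
3. All but finitely many cells have now received time exactly $\theta$. Let $\Theta\ge\theta$ bound the total time so far assigned to any one cell. Insert a *long pause* at $q_0$, of length $W=(k+2)\Theta$.

The resulting $F$ is continuous, nondecreasing and onto, and $\tau_j<-W$ for $j<0$. Every cell begins with a segment, and any $k+1$ cells take total time less than $W$ apart from the long pause. This gives two facts.

(i) A cell that begins above $x_j$, $j>0$, takes time at least $\tau_j$. A cell that begins below $x_0$ takes time at least $\theta$.

(ii) If $F(t)\le z_{i+1}$ and $[t-W,t]$ misses the long pause, then $F(t-W)\le z_{i-k}$.

*Step 4: every deviation loses.* We show that $u(P(t))<u^*$ for $t\ne0$. Step 2 covers $|t|\le\eta$. For other $t$, write $z=F(t)\in[z_i,z_{i+1}]$ and $w_j=F(t+\tau_j)$.

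If $-\eta-W\le t\le-\eta$, then $z=q_0$ and $w_j\le q_j$ for all $j$. So $u(P(t))\le u(q)<u^*$.

Let $t<-\eta-W$. For $j<0$, (ii) gives $w_j\le F(t-W)\le z_{i-k}$. For $j>0$ we have $w_j\le F(t+\theta)\le z_{i+2}$. The last inequality follows from (i) if $z_{i+1}<x_0$, and from $F(t+\theta)\le q_0$ otherwise. Now (4.2) applies.

Let $t\ge\eta$, and consider $j>0$. If $t\le\tau_j+\eta$, the pause at $p_j$ gives $w_j=p_j$. Otherwise $z\ge p_j$, and (i) gives $w_j\le z_{i+2}$. For $j<0$, we have $w_j=p_j$ as long as $z\le Z$. There are three cases.

- If $z\le x_0+\delta$, every rival $j$ is at $p_j$, and $z\ge p_0$. By the choice of $\delta$, $u(P(t))\le u(p)<u^*$.
- If $x_0+\delta\le z\le Z$, then $w_j\le\underline w_j(z)+\varepsilon$ for every rival, and (4.1) applies.
- If $z\ge Z$, then $w_j\le z_{i+2}$ for $j>0$. For $j<0$ we have $w_j\le F(t-W)$. This is at most $x_0$ if $t\le W$, and at most $z_{i-k}$ by (ii) if $t>W$. So (4.3) applies.

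*Step 5: smoothing.* The sup-norm distance $\rho(t)$ from $P(t)$ to the closed set $\{u\ge u^*\}$ is continuous, and positive for $t\neq0$. Choose a continuous function $e>0$ on $\mathbb R$ with $e(t+\tau_j)<\rho(t)$ for all $j$ and all $|t|\ge\eta/2$.

The function $F$ has finitely many pauses and a locally finite set of corners. Elsewhere it is smooth with positive derivative. Tilt each pause slightly, by moving the end that adjoins a segment, and then round the corners. This yields a $C^\infty$ diffeomorphism $\tilde F$ with $|\tilde F-F|<\min\{e,1\}$ that equals $F$ on each $[\tau_j-\eta/2,\tau_j+\eta/2]$. Its path coincides with $\gamma$ for $|t|\le\eta/2$ and lies in $\{u<u^*\}$ for all other $t$. So $x$ is a strict global equilibrium under $\tilde F$. ■

**Corollary 1 (Explicit criteria).** *Assume (A1) and (A2). Let $x$ be a nondiagonal profile at which all rivals best respond.*

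*(a) If $d(z)<u^*$ for all large $|z|$, then (G3) holds.*

*(b) Suppose $x_0>x_j$ for all $j\ge1$. Then $x$ is implementable if and only if $\partial_0u(x)<0$ and*
$$\inf_wu(z,w\mathbf 1)<u^*\quad\text{for every }z, \tag{4.5}$$
$$\text{for every }w,\quad u(z,w\mathbf 1)<u^*\quad\text{for all sufficiently large }z. \tag{4.6}$$

*(c) Suppose $x_0<x_j$ for all $j\ge1$. If $x$ is implementable, then $\partial_0u(x)<0$ and*
$$d(z)<u^*\quad\text{for every }z. \tag{4.7}$$
*The converse holds when $x_1=\dots=x_n$.*

*Proof.* (a) By uniform continuity on compact sets, we can subdivide each interval between consecutive integers so finely that $U(z;z,z_{i+2})<u^*$ for $z\in[z_i,z_{i+1}]$ and large $|i|$. Take $k=0$.

(b) Suppose $x$ is implementable. The sign condition follows from (3.3). Along the path, the Kantian's action takes every real value, while the rivals' actions are finite and tend to $+\infty$ with hers. Strict monotonicity of $u$ in the rivals' actions gives (4.5) and (4.6).

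Conversely, (G2) follows from (A1) for $z>x_0$ and from (4.5) for $z<x_0$. For (G3), take $k=1$ and $z_0=0$. For $i=1,2,\dots$, use (4.6) to choose $z_i\ge z_{i-1}+1$ with $u(z,z_{i-1}\mathbf 1)<u^*$ for all $z\ge z_i$. For $i=0,-1,\dots$, use (4.5) and compactness to choose $z_{i-1}\le z_i-1$ with $u(z,z_{i-1}\mathbf 1)<u^*$ on $[z_i,z_{i+1}]$.

(c) Here $d(z)\le u(z,\underline w(z))$ for $z\neq x_0$, and $d(x_0)<u^*$. So (G1) and (G2) give necessity. If the rivals' actions are equal, (G2) follows from (A1) on $(x_0,x_1]$ and from (4.7) elsewhere. Part (a) gives (G3). ■

Condition (4.7) is the diagonal barrier. Note also that $u^E<u^*$ implies (4.6), and that (4.6) implies $u^E\le u^*$.

### 4.2. Eliminating the other equilibria

Suppose that the rivals respond identically. They then move together on every path that starts on the response curve. In this subsection we merge them into one coordinate and write $u(z,w)$ for $u(z,w\mathbf 1)$. Define
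$$\mu(z)=-\frac{\partial_0u}{\partial_1u}(z,R(z))>0,\qquad z\in D.$$
Then $\pi'=(R'-\mu)\,\partial_1u$.

**Theorem 2 (Unique implementability).** *Assume (A1)–(A4), and let the rivals respond identically. An implementable profile $x=(x_0,x_1)$ is uniquely implementable if:*

*(U1) $d(z)<u(x)$ for all large $|z|$;*

*(U2) $\pi'\ne0$ almost everywhere on $D$;*

*(U3) $\mu(z)\mu(w)\ne1$ whenever $z,w\in D$, $w=R(z)$ and $z=R(w)$, including the case $z=w$.*

Some hypothesis like (U3) is needed, because a fixed point of $R$ that maximizes $d$ gives an equilibrium under every scale.

*Proof.* Describe a scale by the function $\psi$ satisfying $F'=e^{\psi\circ F}$. Every smooth $\psi$ that is bounded above defines a scale, namely the inverse of a primitive of $e^{-\psi}$. The Kantian path through $x$ is the graph of the function $h_\psi$ determined by
$$\int_z^{h_\psi(z)}e^{-\psi}=\int_{x_0}^{x_1}e^{-\psi},\qquad\text{so that}\qquad h_\psi'(z)=e^{\psi(h_\psi(z))-\psi(z)}. \tag{4.8}$$
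By (3.3), stationary profiles correspond to the zeros of the $C^1$ function
$$G_\psi(z)=\psi(R(z))-\psi(z)-\ln\mu(z),\qquad z\in D.$$
For a pair as in (U3), $G_\psi(z)+G_\psi(w)=-\ln(\mu(z)\mu(w))\ne0$. So $z$ and $w$ are never both zeros. In particular, no fixed point of $R$ is a zero, and $x_0\ne x_1$.

Let $\psi_0$ describe the scale constructed in Theorem 1, and put $h_0=h_{\psi_0}$. By (4.4), $\psi_0'(x_0)=2\kappa/c^2$ and $\psi_0'(x_1)=0$. Taking $\kappa$ large, we may assume that $G_{\psi_0}'(x_0)\ne0$.

*Step 1: slowing the ends.* Choose $Z>|x_0|$ with $d(z)<u^*$ for $|z|\ge Z$. Let $\psi_1\le\psi_0$ be smooth and bounded above. Require that $\psi_1=\psi_0$ on an open interval containing $[-Z,Z]\cup h_0([-Z,Z])$, and that $\psi_1-\psi_0\to-\infty$ at both ends of the line.

By (4.8), $h_{\psi_1}=h_0$ on $[-Z,Z]$. For $|z|\ge Z$, the point $h_{\psi_1}(z)$ lies between $z$ and $h_0(z)$. Any $w$ between these two points satisfies
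$$u(z,w)\le\max\{d(z),u(z,h_0(z))\}<u^*. \tag{4.9}$$
So $x$ is still a strict global equilibrium.

Put $\Sigma=\{z\in D:|G_{\psi_1}(z)|\le4\}$. We can choose $\psi_1$ so that
$$\{z\in\Sigma:\ z\in K\text{ or }R(z)\in K\}\ \text{ is compact for every compact }K\subset\mathbb R. \tag{4.10}$$
To see this, write $D=(z^N,\zeta)$. As $z\downarrow z^N$, we have $\mu\to0$ and $G_{\psi_1}\to+\infty$. As $z\uparrow\zeta$, the monotone function $R$ has a limit $\omega\in[-\infty,\infty]$. The numbers $\zeta$ and $\omega$ are not both finite. Otherwise the rivals' first-order conditions would hold at $(\zeta,\omega)$, placing the endpoint $\zeta$ in the open interval $Y$. Three cases remain.

- If both are infinite, (4.10) already holds.
- If only $\zeta$ is infinite, require $\psi_1(z)\le-\ln\mu(z)-z$ for large $z$.
- If only $\omega$ is infinite, require $\psi_1(w)\le\ln\mu(R^{-1}(w))-|w|$ for $w$ near $\omega$.

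In the last two cases $|G_{\psi_1}(z)|\to\infty$ as $z\uparrow\zeta$, which gives (4.10).

All later functions $\psi$ satisfy $|\psi-\psi_1|\le2$. They therefore define scales, and the zeros of $G_\psi$ lie in $\Sigma$.

*Step 2: stability of the target.* Call a smooth $\psi$ *good* if $\psi-\psi_1$ is bounded, $x$ is a strict global equilibrium under $\psi$, and $G_\psi'(x_0)\ne0$. Let $\psi$ be good and let $\mathcal O$ be a neighborhood of $\{x_0,x_1\}$. We claim that, for some $\varepsilon\in(0,1]$, the function $\psi+\xi$ is good whenever $\xi$ is smooth and
$$\xi(x_0)=\xi(x_1)=0,\qquad|\xi|\le\varepsilon\text{ on }\mathbb R,\qquad|\xi'|\le\varepsilon\text{ on }\mathcal O. \tag{4.11}$$

Uniformly over $|\xi|\le1$, the integral of $e^{-\psi-\xi}$ between $x_0$ and $x_1$ is bounded. Its integral between $z$ and $h_0(z)$ tends to infinity in absolute value as $|z|\to\infty$, by (4.8) for $\psi_0$ and because $\psi-\psi_0\to-\infty$. Hence (4.9) applies to $w=h_{\psi+\xi}(z)$ outside a fixed compact interval.

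On that interval, (4.8) shows that $h_{\psi+\xi}\to h_\psi$ uniformly as $\varepsilon\to0$. Near $x_0$ the convergence is in $C^2$, and the value and slope at $x_0$ do not change. The nondegenerate strict maximum at $x_0$ therefore persists, and so does $G'(x_0)\ne0$. This proves the claim.

*Step 3: general position.* We find a good $\psi_2$, with $|\psi_2-\psi_1|\le1$, such that $G=G_{\psi_2}$ has two properties:

(a) at every zero other than $x_0$, both $G'\ne0$ and $\pi'\ne0$;

(b) $R$ maps no zero to a zero.

Consider all pairs consisting of a compact rational interval and a bounded open rational interval that contains it and avoids $\{x_0,x_1\}$. For each pair choose a smooth function equal to 1 on the first interval and supported in the second. List these functions as $\chi_1,\chi_2,\dots$. Put $\psi_2=\psi_1+\sum_kc_k\chi_k$, where the $c_k$ are independent and uniform on $[-\varepsilon_k,\varepsilon_k]$. If the $\varepsilon_k>0$ are small enough, the series always converges with all its derivatives and satisfies (4.11). We show that (a) and (b) hold almost surely.

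First, $x_1$ is almost surely not a zero. Suppose $x_1\in D$. If $R(x_1)=x_0$, this follows from (U3). Otherwise $R(x_1)\notin\{x_0,x_1\}$, since $R$ is injective. Then $G(x_1)$ is a nonconstant affine function of some $c_k$.

Next, the points of $D\setminus\{x_0,x_1\}$ not fixed by $R$ are covered by countably many compact intervals $I\subset D$ for which some $\chi_k$ equals 1 on $I$ and 0 on $R(I)$. Conditional on the other coefficients, $G=\tilde G-c_k$ on $I$ for a fixed $C^1$ function $\tilde G$. The critical values of a $C^1$ function of one variable form a null set (Sard, 1942). The image of $\{\pi'=0\}\cap I$ under $\tilde G$ is also null, by (U2) and because $\tilde G$ is Lipschitz on $I$. Almost surely $c_k$ avoids both sets. This proves (a).

Finally, suppose that $z$ and $R(z)$ are both zeros. Since $x_1$ is not a zero, $z\notin\{x_0,x_1\}$. By (U3), $z$ differs from $R(z)$ and $R(R(z))$. The points of $D\cap R^{-1}(D)$ with these two properties are covered by countably many compact intervals $I\subset D\cap R^{-1}(D)$ for which some $\chi_k$ equals 1 on $I$ and 0 on $R(I)\cup R(R(I))$. The zeros in $R(I)$ do not depend on $c_k$. They are almost surely finite in number, because they are nondegenerate. Given the other coefficients, only finitely many values of $c_k$ make one of their preimages a zero. This proves (b).

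*Step 4: turning the other zeros into minima.* List the zeros other than $x_0$ as $s_1,s_2,\dots$, and put $w_\nu=R(s_\nu)$. The points $x_0,x_1,s_1,w_1,s_2,w_2,\dots$ are distinct, by (b) and the injectivity of $R$. By (a) and (4.10), every compact set contains only finitely many of them.

Near $(s_\nu,w_\nu)$, define
$$\Gamma(z,w)=\psi(w)-\psi(z)-\ln\Big(-\frac{\partial_0u}{\partial_1u}(z,w)\Big).$$
The derivative of $u$ along a Kantian path has the sign of $\Gamma$. At $(s_\nu,w_\nu)$ we have $\Gamma=0$, and the path has slope $\mu(s_\nu)$. This profile is therefore a strict local minimum along its path if
$$S_\nu:=\Gamma_z(s_\nu,w_\nu)+\mu(s_\nu)\,\Gamma_w(s_\nu,w_\nu)>0.$$

Fix a smooth compactly supported $\beta$ with $\beta(0)=0$ and $\beta'(0)=1$. With $r=R'(s_\nu)\ne0$, add to $\psi$ the function
$$\xi_\nu(y)=\lambda\delta\left[\beta\Big(\frac{y-s_\nu}{\delta}\Big)+\beta\Big(\frac{y-w_\nu}{\delta r}\Big)\right].$$
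For small $\delta>0$, this keeps the profile stationary and changes $S_\nu$ by $\lambda(\mu(s_\nu)-r)/r$. Since $\pi'(s_\nu)\ne0$, we have $\mu(s_\nu)\ne r$. Fix $\lambda$ so that the new $S_\nu$ is positive.

For small $\delta$, the zero set of $G$ does not change. On a fixed small neighborhood of $s_\nu$, the change in $G$ is
$$\lambda\delta\left[\beta\Big(\frac{R(z)-w_\nu}{\delta r}\Big)-\beta\Big(\frac{z-s_\nu}{\delta}\Big)\right].$$
This vanishes at $s_\nu$ and is supported where $|z-s_\nu|=O(\delta)$. There the two arguments of $\beta$ differ by $o(1)$, and $R'(z)/r=1+o(1)$. So the derivative of the change tends uniformly to zero, and $G$ stays strictly monotone on the neighborhood. Outside the neighborhood, $G$ changes by $O(\delta)$, and only where $z$ or $R(z)$ is within $O(\delta)$ of $\{s_\nu,w_\nu\}$. By (4.10), such points of $\Sigma$ can accumulate, as $\delta\to0$, only at $w_\nu$ or $R^{-1}(s_\nu)$. By (b), neither is a zero.

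Choose a neighborhood $\mathcal O$ of $\{x_0,x_1\}$ whose closure contains no $s_\nu$ or $w_\nu$, and take $\varepsilon$ from Step 2 for $\psi_2$ and $\mathcal O$. Add the functions $\xi_\nu$ one at a time, each preserving the zero set. Take each $\delta$ so small that $|\xi_\nu|\le\varepsilon$ and that the supports lie in pairwise disjoint, locally finite neighborhoods of the pairs $\{s_\nu,w_\nu\}$, away from $\mathcal O$.

Then $\psi_3=\psi_2+\sum_\nu\xi_\nu$ is smooth, and it is good by Step 2. Near any point of $D$, the function $G_{\psi_3}$ agrees with a finite stage of the construction, so it has the same zeros as $G_{\psi_2}$. Every $S_\nu$ is positive. Thus $\psi_3$ implements $x$ uniquely. ■

### 4.3. Strategic substitutes

**Proposition 1 (Approaching the Nash payoff).** *Assume (A1)–(A4) and substitutes. Every implementable profile pays the Kantian less than $u^N$.*

*(a) If $x_0^N\ge x_j^N$ for all $j\ge1$, then $V=u^N$ if and only if $u^E<u^N$.*

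*(b) If $x_0^N<x_j^N$ for all $j\ge1$, then $V=u^N$ requires $u^D<u^N$. When the rivals respond identically, this is also sufficient.*

*(c) If the game is symmetric and $u^\infty<u^N$, then $X(z)$ is uniquely implementable for every $z\in D$ sufficiently close to $z^N$.*

*Proof.* On $D$ we have $\pi'=B+\sum_{j\ge1}R_j'\,\partial_ju<0$. So implementable profiles pay less than $u^N$, and $V=u^N$ exactly when $X(z)$ is implementable along a sequence $z\downarrow z^N$.

(a) At every $X(z)$ with $z\in D$, the Kantian is strictly the most generous player, so Corollary 1(b) applies. Implementability gives $u^E\le\pi(z)<u^N$. Conversely, let $u^E<u^N$. For $z$ near $z^N$, (4.6) holds because $u^E<\pi(z)$, and (4.5) holds by Lemma 1(a).

(b) Near $z^N$ she is strictly the least generous player. By Corollary 1(c), implementability gives $u^D\le\pi(z)<u^N$. Conversely, if $u^D<u^N$, then (4.7) holds for $z$ near $z^N$.

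(c) By Lemma 1(b) and $u^E\le u^\infty$, the proof of (a) shows that these profiles are implementable. Condition (U1) holds near $z^N$, and (U2) holds because $\pi'<0$. Condition (U3) is vacuous because $R(z)<z$ on $D$. Apply Theorem 2. ■

For two players, (a) and (b) cover all cases.

**Example 1 (Cournot).** In the original units, let $u=z(\alpha-z-w)$ and $u_1=w(10-z-w)$, with $10\le\alpha<20$. Lower output is more generous. We have
$$R(z)=\frac{10-z}2,\quad \pi(z)=z\Big(\alpha-5-\frac z2\Big),\quad z^N=\frac{2\alpha-10}3,\quad u^N=(z^N)^2,\quad u^D=\frac{\alpha^2}8,$$
and $u^E=u^\infty=0$. For $\alpha=10$ this is the first example of Sloev and Lianos (2026a). By Proposition 1(c), payoffs arbitrarily close to $100/9$ arise in a unique interior global equilibrium.

Now give the Kantian a cost advantage, $\alpha>10$. She then produces more than her rival at the Nash equilibrium. By Proposition 1(b), $V=u^N$ if and only if
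$$\alpha>\alpha^*=\frac{40}{8-3\sqrt2}\approx10.65.$$
For $10<\alpha\le\alpha^*$, the barrier (4.7) excludes every output $z\in(10/3,z^N)$. Corollary 1(b) admits every $z\in(0,10/3)$. Hence
$$V=\pi(10/3)=u^N-\frac{(\alpha-10)(4\alpha-30)}9<u^N.$$
An arbitrarily small cost advantage thus prevents the Kantian from approaching her Nash payoff, and $V$ jumps at $\alpha^*$.

### 4.4. Strategic complements

**Proposition 2 (Implementing the Stackelberg outcome).** *Assume (A1)–(A5) and complements. Then $V\le u^{St}$ and $u^N<u^{St}$.*

*(a) If $x_0^{St}>x_j^{St}$ for all $j\ge1$, then $x^{St}$ is implementable if and only if (4.6) holds with $u^*=u^{St}$. In particular, $u^E<u^{St}$ suffices.*

*(b) If $x_0^{St}<x_j^{St}$ for all $j\ge1$, then implementability of $x^{St}$ requires $d(z)<u^{St}$ for every $z$. When the rivals respond identically, this is also sufficient.*

*(c) Every symmetric game falls under (a). If in addition $u^\infty<u^{St}$ and $\pi'\ne0$ almost everywhere on $D$, then $x^{St}$ is uniquely implementable.*

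*Proof.* Every equilibrium lies on the response curve, so $V\le u^{St}$. Since $\pi'(z^N)=\sum_{j\ge1}R_j'\,\partial_ju>0$, we have $u^N<u^{St}$. The condition $\pi'(z^{St})=0$ gives $B(z^{St})<0$. Lemma 1(a) gives (4.5) at $x^{St}$. Parts (a) and (b) now follow from Corollary 1.

For (c), Lemma 1(b) shows that the Kantian is strictly the most generous player at $x^{St}$ and that (U3) is vacuous. Since $u^E\le u^\infty<u^{St}$, part (a) gives implementability, and Theorem 2 applies. ■

For two players, the only remaining case is $x_0^{St}=x_1^{St}$, which Theorem 1 settles.

**Example 2 (Bertrand).** In the original units, let $u=z(\alpha-z+w/2)$ and $u_1=w(10-w+z/2)$. Higher prices are more generous. Here $R(z)=5+z/4$, $\pi$ is strictly concave, and $u^\infty=0$.

For $\alpha=10$ this is the second example of Sloev and Lianos (2026a). By Proposition 2(c), some scale makes the Stackelberg profile $(50/7,95/14)$ a strict global equilibrium and the only interior one.

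For $\alpha=8$,
$$\pi(z)=z\Big(\frac{21}2-\frac{7z}8\Big),\quad x^N=(5.6,\,6.4),\quad u^N=31.36,\quad x^{St}=(6,\,6.5),\quad u^{St}=31.5.$$
The Stackelberg actions differ, so a suitable scale makes $x^{St}$ stationary. But $d(8)=32>u^{St}$. The barrier therefore excludes every $X(z)$ with $z<R(z)$, that is, with $z<20/3$. On $[20/3,\infty)$ the function $\pi$ is decreasing.

Profiles with $z$ slightly above $20/3$ satisfy Corollary 1(b), since $\max_zz(8-z)=16$ and $u^E=-\infty$. Consequently
$$V=\pi(20/3)=\frac{280}9\approx31.11<u^N.$$
A zero price earns nothing. So in this game with strategic complements, every global equilibrium under every scale leaves the Kantian below her Nash payoff.

### 4.5. Player-specific scales

Sloev and Lianos (2026a) also consider a separate scale for each player and compare first-order conditions. Theorem 1 yields the comparison for global equilibria.

**Proposition 3 (Implementability with player-specific scales).** *Assume (A1) and (A2), and let all rivals best respond at $x$. Then $x$ is a global equilibrium under some player-specific scales if and only if $\partial_0u(x)<0$, (4.5) and (4.6) hold.*

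*Proof.* Each coordinate of the path is still an increasing diffeomorphism of $\mathbb R$, so the necessity argument of Corollary 1(b) applies. Conversely, subtract one large constant from the generosity of all rivals, so that the Kantian becomes strictly the most generous player. The three conditions are unaffected. Corollary 1(b) gives a common scale in the shifted coordinates. Undoing the shift gives the required scales. ■

Requiring a common scale therefore costs nothing at profiles where the Kantian is strictly the most generous player. Where she is strictly less generous than rivals who act alike, it replaces (4.5) and (4.6) by the stronger condition (4.7). In Example 2 with $\alpha=8$, player-specific scales implement the Stackelberg outcome.

## 5. Discussion

The first-order condition depends only on the slopes of the scale at the actions actually played. When those actions differ, the slopes can be chosen freely. Global optimality also involves the order of the players, which no common scale can change. A Kantian who is less generous than everyone else remains so in every counterfactual she considers, and each counterfactual is then better for her than the corresponding diagonal profile. This explains why the stationary results of Sloev and Lianos (2026a) and the negative results of Examples 1 and 2 are compatible.

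Uniqueness matters for the interpretation of scaling as commitment. Under the hypotheses of Proposition 2(c), the Kantian can announce a scale that yields $u^{St}$ in its only interior equilibrium, and no scale yields more in any interior equilibrium. Her advantage does not rest on a favorable selection among interior equilibria.

The results have limits. Uniqueness cannot in general extend to the boundary: in both examples, a zero Kantian action together with the rival's best reply is an equilibrium under every scale. Theorem 2 does not cover rivals with different response functions. Finally, the scales we construct are smooth but may be very uneven, and a restriction to simple parametric scales could shrink the implementable set.

## 6. Conclusion

Under one-sided externalities, three conditions on the Kantian's payoff determine which nondiagonal interior profiles on the rivals' response curve she can support as global equilibria with a common scale. With identically responding rivals and conditions (U1)–(U3), she can also remove all other interior equilibria. In symmetric games that meet these conditions, the dichotomy between substitutes and complements holds in this stronger sense. In asymmetric games it can fail, because the least generous player can implement an outcome only if it pays her more than every profile of equal actions.

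## References

Fershtman, C., and K. L. Judd (1987). Equilibrium incentives in oligopoly. *American Economic Review* 77, 927–940.

Grafton, R. Q., T. Kompas, and N. V. Long (2017). A brave new world? Kantian–Nashian interaction and the dynamics of global climate change mitigation. *European Economic Review* 99, 31–42.

Kuczma, M., B. Choczewski, and R. Ger (1990). *Iterative Functional Equations*. Cambridge University Press.

Long, N. V. (2016). Kant–Nash equilibrium in a quantity-setting oligopoly. In P. von Mouche and F. Quartieri (eds.), *Equilibrium Theory for Cournot Oligopolies and Related Games*, 179–201. Springer.

Roemer, J. E. (2010). Kantian equilibrium. *Scandinavian Journal of Economics* 112, 1–24.

Roemer, J. E. (2019). *How We Cooperate: A Theory of Kantian Optimization*. Yale University Press.

Roemer, J. E. (2020). Response to Braham and van Hees, Sher, Vallentyne, and Laslier. *Erasmus Journal for Philosophy and Economics* 13(2), 109–126.

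Sard, A. (1942). The measure of the critical values of differentiable maps. *Bulletin of the American Mathematical Society* 48, 883–890.

Sher, I. (2020). Normative aspects of Kantian equilibrium. *Erasmus Journal for Philosophy and Economics* 13(2), 43–84.

Sloev, I., and G. Lianos (2026a). Moral geometry: Endogenous scaling in Nash–Kantian games. arXiv:2606.21967.

Sloev, I., and G. Lianos (2026b). The full Pareto frontier as Kantian equilibria. arXiv:2605.19548.

Sloev, I., and G. Lianos (2026c). The scale of universalization in multiplicative Kantian equilibrium. arXiv:2610.28180.

Vickers, J. (1985). Delegation and the theory of the firm. *Economic Journal* 95 (Supplement), 138–147.
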